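\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{theo}{Theorem}
\renewcommand{\thetheo}{\Alph{theo}}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Dn}{\mathbf{D}_n^{(p)}}
\newcommand{\Mn}{\mathbf{M}_n^{(p)}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The best Brownian bridge approximation of the empirical\\
and $p$-fold integrated empirical processes:\\ exact constant and Gumbel law}
\author{Claude}
\date{Autonomous unpublished manuscript}
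\maketitle

\begin{abstract}
\noindent
We determine, up to $o_{\PP}(n^{-1/2})$, the smallest uniform distance at which the
$p$-fold integrated empirical process can be coupled with its limiting weighted
Brownian bridge. For $p\geq1$ it is
$$
\frac{\log n-\log\log n+\log\big((e^2-1)/p\big)+\mathbf G_n}{4\,p!\,\sqrt n},
$$
where $\mathbf G_n$ converges in distribution to the Gumbel law. For $p=0$, the setting
of the Koml\'os--Major--Tusn\'ady theorem, it is
$(\log n+\log(e^2-1)+\mathbf G_n)/(4\sqrt n)$. The optimal error is an explicit
functional of the Gaussian path, which measures the failure of that path to be
monotone and lattice valued. We also combine the optimal coupling with an exponential
tail bound and treat intervals near the endpoints.
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent random variables with a continuous distribution
function [d.f.] $F$, and put $U_i:=F(X_i)$. Write $\mathbb F_n$ and $\mathbb U_n$ for the
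empirical d.f.'s of the first $n$ variables $X_i$ and $U_i$. We study the following
processes of Alvarez-Andrade, Bouzebda and Lachal \cite{ABL}.

\begin{definition}
Set $F^{(0)}:=F$, $\mathbb F_n^{(0)}:=\mathbb F_n$ and, for integers $p\geq1$,
$$
F^{(p)}(t):=\int_{(-\infty,t]}F^{(p-1)}\,dF,\qquad
\mathbb F_n^{(p)}(t):=\int_{(-\infty,t]}\mathbb F_n^{(p-1)}\,d\mathbb F_n .
$$
The $p$-fold integrated empirical process is
$\alpha_n^{(p)}:=\sqrt n\,(\mathbb F_n^{(p)}-F^{(p)})$. The same process built from the
$U_i$ is denoted by $\beta_n^{(p)}$, and $\beta_n:=\beta_n^{(0)}$.
\end{definition}

By \cite[Proposition 1.2]{ABL}, almost surely,
\begin{equation}\label{explicit}
F^{(p)}(t)=\frac{F(t)^{p+1}}{(p+1)!},\qquad
\mathbb F_n^{(p)}(t)=\frac1{n^{p+1}}\binom{n\mathbb F_n(t)+p}{p+1},
\end{equation}
so that $\alpha_n^{(p)}=\beta_n^{(p)}\circ F$.

The case $p=1$ underlies the goodness-of-fit tests of Henze and Nikitin \cite{HN}. The
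main theorem of \cite{ABL} couples $\alpha_n^{(p)}$ with a weighted Brownian bridge at
uniform distance $\mathcal O(\log n/\sqrt n)$, with an exponential tail. It rests on the
case $p=0$, due to Koml\'os, Major and Tusn\'ady \cite{KMT}, which was localized by Mason
and van Zwet \cite{MvZ}. The order $\log n/\sqrt n$ has long been known to be optimal for
$p=0$; see \cite[Section 4.4]{CR}. As for the constant in front of it, Bretagnolle and
Massart \cite{BM} showed that $12$ is admissible. The recent preprint \cite{PB}, which is
the work closest to ours, shows that no coupling can do better than $1/4$, because the
empirical measure is positive. We know of no earlier coupling which attains this bound.

Our purpose is to identify the best possible error for every $p\geq0$. We show that the
constant is $1/(4\,p!)$, and we find the lower order terms and the limit law
(Theorem~\ref{main}). The result is pathwise: every coupling has an error at least equal
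to an explicit functional of the bridge, and one coupling attains it, both up to
$o_\PP(n^{-1/2})$. We then show that optimality on an event of probability arbitrarily
close to one is compatible with an exponential inequality (Theorem~\ref{tail}), and we
derive local versions (Corollary~\ref{local}).

The lower bound refines the positivity argument of \cite{PB}. Most of the work is in the
construction. It starts from the dyadic scheme of \cite{KMT}, in which the skewness of
the counts and their rounding both create errors of order $\log n$. To remove them we
combine several known devices: the smoothing of multinomial laws, as in Carter
\cite{Carter}; Gaussian isoperimetry \cite{Borell} together with Strassen's theorem
\cite{Strassen}; nonlinear shifts of Gaussian measures, as in Ramer \cite{Ramer}; and the
second moment method for sparse alternatives, as in Ingster \cite{Ingster}.

Section~\ref{results} contains the statements. All proofs are gathered in
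Section~\ref{proofs}.

\section{Strong approximation}\label{results}

\subsection{Some processes}

Let $\mathbb B_n$ be a Brownian bridge on $[0,1]$, and
$\mathbb B_n^{(p)}(u):=u^p\,\mathbb B_n(u)/p!$. A \emph{coupling} is a joint law of
$(X_1,\dots,X_n)$ and $\mathbb B_n$, given for each $n$. Its normalized error is
$$
\Dn:=p!\sqrt n\,\sup_{t\in\mathbb R}\big|\alpha_n^{(p)}(t)-\mathbb B_n^{(p)}(F(t))\big|
=p!\sqrt n\sup_{u\in[0,1]}\big|\beta_n^{(p)}(u)-\mathbb B_n^{(p)}(u)\big|.
$$
For $t\in[0,n]$ put
$$
N(t):=n\,\mathbb U_n(t/n),\qquad W(t):=\sqrt n\,\mathbb B_n(t/n),\qquad Y(t):=t+W(t).
$$
The path $Y$ is the Gaussian counterpart of the counting function $N$. Unlike $N$, it can
fall back through a level that it has already passed. We measure this by
$$
\Gamma_j:=\max_{0\leq s\leq t\leq n}\min\{Y(s)-j,\;j+1-Y(t)\},\qquad
\Mn:=\max_{j\in(p/2+\mathbb Z)\cap[0,n]}(j/n)^p\,\Gamma_j .
$$
Note that $\Mn$ depends on $\mathbb B_n$ alone. Finally, let
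$$
a_{n,0}:=\log\big((e^2-1)\,n\big),\qquad
a_{n,p}:=\log\frac{(e^2-1)\,n}{p\log n}\quad\text{for }p\geq1.
$$

\subsection{Brownian approximation}

We recall the classical inequality \cite{KMT}, with the constants of \cite{BM}.

\begin{theo}\label{KMT}
There is a coupling such that
$\PP\{\mathbf D_n^{(0)}>12\log n+x\}\leq2e^{-x/6}$ for all $n\geq2$ and $x>0$.
\end{theo}

For $p\geq1$, Theorem 2.3 of \cite{ABL} deduces from it that, for large $x$,
\begin{equation}\label{ABL}
\PP\big\{\Dn\geq p!\,(c_1\log n+x)\big\}\leq
B_p\sum_{k=2}^{p+1}\exp\big(-C_p\,x^{2/k}n^{1-2/k}\big),
\end{equation}
where $c_1$ is the constant of the case $p=0$. Here is our main result.

\begin{theorem}\label{main}
Fix an integer $p\geq0$ and let $n\to\infty$.
\begin{enumerate}
\item[(i)] For every coupling, $\Dn\geq\Mn-o_\PP(1)$.
\item[(ii)] There is a coupling for which $\Dn=\Mn+o_\PP(1)$.
\item[(iii)] For every $x\in\mathbb R$,
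$\PP\{4\Mn-a_{n,p}\leq x\}\to\exp(-e^{-x})$.
\end{enumerate}
\end{theorem}

The next statement follows at once.

\begin{corollary}
For every $x\in\mathbb R$, the infimum being over all couplings,
$$
\lim_{n\to\infty}\,\inf\,\PP\bigg\{\sup_{t\in\mathbb R}
\big|\alpha_n^{(p)}(t)-\mathbb B_n^{(p)}(F(t))\big|
>\frac{a_{n,p}+x}{4\,p!\sqrt n}\bigg\}=1-\exp(-e^{-x}).
$$
In particular, an error of at most $c\log n/\sqrt n$ can be achieved with probability
tending to one if and only if $c>1/4$ when $p=0$, and if and only if $c\geq1/(4\,p!)$ when
$p\geq1$.
\end{corollary}

Theorem~\ref{main} says nothing about the far tail of the error. The following version
also contains (\ref{ABL}), up to the values of the constants.

\begin{theorem}\label{tail}
Fix integers $p\geq0$ and $K\geq2$. There are a coupling and positive constants $B,B'$,
depending only on $p$ and $K$, such that
$$
\liminf_{n\to\infty}\PP\big\{|\Dn-\Mn|\leq\varepsilon\big\}\geq1-\frac1K
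\quad\text{for all }\varepsilon>0,
$$
and $\PP\{\Dn\geq13K\log n+x\}\leq Be^{-B'x}$ for all $n\geq2$ and $x>0$.
\end{theorem}

The local suprema considered in \cite[Theorem 2.2]{ABL} can be determined as well.

\begin{corollary}\label{local}
Let $d=d_n\leq n$ be integers tending to infinity. For every coupling,
$$
p!\sqrt n\sup_{u\in[0,d/n]}\big|\beta_n^{(p)}(u)-\mathbb B_n^{(p)}(u)\big|
\geq\frac14\Big(\frac dn\Big)^{p}\big(a_{d,p}+\mathcal O_\PP(1)\big),
$$
and equality holds for a suitable coupling, depending on $(d_n)$. If $d\leq n/\log n$, the
same is true on $[1-d/n,1]$ with the right-hand side $\frac14\log d+\mathcal O_\PP(1)$.
\end{corollary}

\begin{remark}
The couplings for different $n$ can be realized along one sequence $(X_i)$, by drawing the
bridges from their conditional laws. Our sharp statements hold in probability, and we
make no almost sure claim. We do not know whether the loss $1/K$ in Theorem~\ref{tail}
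can be avoided. Approximation by a Kiefer process is a different problem, for which we
refer to \cite{Castelle}.
\end{remark}

\section{Mathematical developments}\label{proofs}

Throughout, $L:=\log n$, $R:=\sqrt{20L}$, and ``w.h.p.'' means with probability tending to
one. We fix a sufficiently small absolute constant $\delta\in(0,10^{-4}]$. The letter $C$
denotes absolute constants, \emph{independent of $\delta$}, while $\mathcal O(\cdot)$ and
$o(\cdot)$ may depend on all fixed parameters. We write $|\cdot|$ for Euclidean norms and
lengths, $\|\cdot\|$ for the uniform norm, and $f(I)$ for the increment of $f$ over an
interval $I$. The standard Gaussian measure is $\gamma$, the standard normal d.f.\ is
$\Phi$, and $\bar\Phi:=1-\Phi$. All auxiliary randomizations are independent.

The upper bounds come from the following statement.

\begin{proposition}\label{key}
For every fixed $c\in\mathbb R$ there is a coupling such that, w.h.p., uniformly in
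$t\in[0,n]$,
$$
|N(t)+c-Y(t)|\leq\max\Big\{\big(\tfrac14-\delta\big)L,\
\max_{j\in c+\mathbb Z,\ |j-t|\leq n^{2/3}}\Gamma_j\Big\}+o(1).
$$
\end{proposition}

We first build a coupling whose error is nearly an explicit function of $Y$
(Section~\ref{s-first}). We recenter this function (Section~\ref{s-center}) and show that
it seldom has a large oscillation (Section~\ref{s-osc}). A shift of $Y$ then brings the
error below $(\frac14-\delta)L$ outside a few short intervals (Section~\ref{s-shift}),
where we resample $N$ (Section~\ref{s-resample}). The last two operations change the laws
of $Y$ and $N$ by $o(1)$ in total variation.

\subsection{Some bounds for Poisson and Gaussian laws}

Let $H(x):=x\log x-x+1$ for $x\geq0$. For $y\geq-\sqrt2$ let $q(y)$ be the solution of
$\sgn(q-1)\sqrt{2H(q)}=y$, and let $q(y):=0$ for $y<-\sqrt2$. Put $\eta(y):=q(y)-1-y$.

\begin{lemma}\label{calc}
We have $0\leq\eta(y)\leq y^2/4$ and $|\eta'(y)|\leq C|y|$, and $\eta(y)\sim y^2/6$ as
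$y\to0$. Moreover,
\begin{align}
\max\big\{H(q(y)),H((1+y)^+)\big\}&\leq0.3\,y^2+C\big(y^2/4-\eta(y)\big),\label{spare}\\
|H(x)-H(x')|&\leq4\,\big|\sqrt x-\sqrt{x'}\big|\,\big(|x-1|+|x'-1|\big).\label{Hlip}
\end{align}
If $\Pi_\mu(z)$ is the quantile of order $\Phi(z)$ of the Poisson law of mean $\mu$, then
\begin{equation}\label{quantile}
|\Pi_\mu(z)-\mu\,q(z/\sqrt\mu)|\leq1.
\end{equation}
\end{lemma}

\begin{proof}
The function $(x-1)^2/2-H(x)$ is increasing and vanishes at $1$, whence $\eta\geq0$. The
function $H(s^2)-2(s-1)^2$ has derivative $4H(s)$ and vanishes at $1$. Hence
$y^2/4-\eta(y)=(1+y/2)^2-q(y)$ is positive except at $y=0$ and $y=-2$. The other
properties of $\eta$ follow from Taylor's formula and from $q'=y/\log q$ on
$(-\sqrt2,\infty)$.

Near $y=-2$, (\ref{spare}) holds because $1<1.2$. Elsewhere its left side is at most
$y^2$, and $1/4-\eta(y)/y^2$ is bounded away from zero, its limits at $0$ and $\pm\infty$
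being $1/12$ and $1/4$. For (\ref{Hlip}), use $|\frac d{ds}H(s^2)|=4|s\log s|\leq4|s^2-1|$.

The Poisson limit of the binomial inequalities of Zubkov and Serov \cite{ZS} states that a
Poisson variable $P$ of mean $\mu$ satisfies, for all integers $j\geq1$,
$$
\PP\{P<j\}\leq\Phi\big(\sgn(j-\mu)\sqrt{2\mu H(j/\mu)}\big)\leq\PP\{P\leq j\}.
$$
This gives (\ref{quantile}).
\end{proof}

A multinomial law is a product of Poisson laws conditioned on its sum. So, by Stirling's
formula, the probability that $\nu_1+\dots+\nu_m\leq L^2$ uniform points produce the counts
$\nu_1,\dots,\nu_m$ in $m$ equal intervals is, for any $\mu>0$, at least
\begin{equation}\label{multi}
\exp\Big(-\sum_i\mu H(\nu_i/\mu)-Cm\log L\Big).
\end{equation}

The next lemma turns a bound on a density into a bound on a displacement. For related
bounds under a log-Lipschitz assumption, see \cite{KMP}.

\begin{lemma}\label{iso}
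Let $\nu$ be a probability on $\mathbb R^m$ and $\zeta(z):=(|z|-\sqrt{2m})^+$. Suppose that,
on a Borel set $\mathcal B$, $\nu$ has a density $f$ with respect to $\gamma$ such that
$|\log f|\leq\varepsilon(1+\zeta)$. Then there are $Z\sim\gamma$ and $Z'\sim\nu$ with
$\PP\{|Z-Z'|>6\varepsilon\}\leq\gamma(\mathcal B^c)+\nu(\mathcal B^c)$.
\end{lemma}

\begin{proof}
The isoperimetric inequality \cite{Borell} says that the $r$-neighborhood of a set of
Gaussian measure $\Phi(s)$ has measure at least $\Phi(s+r)$. By Strassen's theorem
\cite{Strassen}, it is therefore enough to show that every closed set $S$ with
$\gamma(S)=\Phi(s)$ satisfies
$\nu(S)\leq\Phi(s+6\varepsilon)+\gamma(\mathcal B^c)+\nu(\mathcal B^c)$.

Isoperimetry also gives $\gamma\{\zeta>t\}\leq\bar\Phi(t)$ for $t\geq0$. By rearrangement,
if $\gamma(S')=\bar\Phi(t)$ with $t\geq0$, then
$$
\int_{S'}e^{\varepsilon(1+\zeta)}d\gamma\leq e^{\varepsilon+\varepsilon^2/2}\,\bar\Phi(t-\varepsilon),
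\qquad
\int_{S'}e^{-\varepsilon(1+\zeta)}d\gamma\geq e^{-\varepsilon}\,\bar\Phi(t+\varepsilon).
$$
For $x\geq0$ we have $\Phi'(x)/\bar\Phi(x)\geq\max(x,\frac34)\geq\frac12+\frac x4$. So the
first bound is at most $\bar\Phi(t-3\varepsilon)$ if $t\geq3\varepsilon$, and the second is
at least $\bar\Phi(t+3\varepsilon)$. If $s\leq-3\varepsilon$, apply the first to $S$.
Otherwise apply the second to a subset of $S^c$ of measure $\bar\Phi(s^+)$.
\end{proof}

\begin{lemma}\label{TV}
Let $h:\mathbb R^m\to\mathbb R^m$ be Lipschitz, with $|h|\leq\varepsilon$ and
Hilbert--Schmidt norm $\|\nabla h\|_{\rm HS}\leq\varepsilon\leq\frac12$ almost everywhere. If
$Z\sim\gamma$, the law of $Z+h(Z)$ is within $\varepsilon$ of $\gamma$ in total variation.
\end{lemma}

\begin{proof}
The map $z\mapsto z+h(z)$ is a bi-Lipschitz bijection. By a change of variables and an
integration by parts, the relative entropy of the image law is
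$\EE[\frac12|h|^2+\operatorname{tr}\nabla h-\log\det(\mathrm{Id}+\nabla h)]\leq\frac32\varepsilon^2$.
Apply Pinsker's inequality.
\end{proof}

\subsection{A first coupling}\label{s-first}

Let $M,\ell,\ell_1,\ell_2$ be the smallest numbers of the form $2^{-i}n$ which exceed
$L^{0.9}$, $L^{1.1}$, $L^{20}$ and $n^{200\delta}$, respectively. The dyadic subintervals of
$[0,n]$ of lengths $M$, $\ell$ and $\ell_2$ are called \emph{slots}, \emph{cells} and
\emph{blocks}. A cell has $k:=\ell/M\asymp L^{0.2}$ slots. Endpoints of slots are
\emph{nodes}.

For a dyadic interval $I$ with left and right halves $I_0,I_1$, let $\Lambda_I$ be the tent
function of height $1$ on $I$, and put
$$
\xi_I:=\frac{W(I)}{\sqrt{|I|}},\quad Z_I:=\frac{W(I_0)-W(I_1)}{\sqrt{|I|}},\quad
\text{so that}\quad\xi_{I_0}=\frac{\xi_I+Z_I}{\sqrt2},\quad\xi_{I_1}=\frac{\xi_I-Z_I}{\sqrt2}.
$$
For a cell $A$ with slots $A_1,\dots,A_k$, let $\omega_A$ be the vector with coordinates
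$\omega_i:=(W(A_i)-W(A)/k)/\sqrt M$. It is standard Gaussian in the hyperplane
$\sum\omega_i=0$. The standard Gaussian vector $Z:=(Z_I)_{|I|>\ell}$, the $\omega_A$ and the
bridges of $W$ inside the slots are independent, and together they determine $W$. Define
$$
V:=\frac14\sum_{|I|>\ell}\xi_IZ_I\Lambda_I .
$$
Let $G$ be linear on slots, with the following value at the $j$-th node of the cell $A$,
$0\leq j\leq k$:
\begin{equation}\label{G}
G:=\sum_{i=1}^kc_i\Big(\eta_i+\frac{\xi_A\,\omega_i}{2\sqrt k}\Big),\qquad
c_i:=\mathbf 1_{\{i\leq j\}}-\frac jk,\qquad\eta_i:=M\eta\big(\omega_i/\sqrt M\big).
\end{equation}

\begin{proposition}\label{first}
There is a coupling with the following properties.
\begin{enumerate}
\item[(a)] Given $Z$ and the counts of all cells, the pairs formed by $\omega_A$ and the
sample points in $A$ are independent for different $A$; each $\omega_A$ is standard and
the points in $A$ are i.i.d.\ uniform. Given $Y$ and the slot counts, the points are
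i.i.d.\ uniform in their slots.
\item[(b)] Let $\mathcal F$ be generated by the values of $N$ and $Y$ at the endpoints of the
blocks. Given $\mathcal F$, the restrictions of $(N,Y)$ to the blocks are independent, and
the points in each block are i.i.d.\ uniform.
\item[(c)] W.h.p., $\|N-Y-V-G\|\leq\delta L/2$.
\item[(d)] W.h.p., in every cell $A$, the observed slot counts have multinomial probability
at least $\exp\big(-0.3|\omega_A|^2-C(|\omega_A|^2/4-\sum_i\eta_i)-o(L)\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We generate the counts from the top down. In the estimates we assume, as holds w.h.p., that
all the $|\xi_I|$, $|Z_I|$ and $|\omega_A|$ are at most $R$. If the count of an interval $J$
falls outside $[|J|/2,2|J|]$, we split it independently of $Y$; the estimates show that
w.h.p.\ this never happens.

\emph{Step 1: one band.} Fix an integer $r\geq6/\delta$. Group the splittings leading from
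$[0,n]$ to the cells into at most $2+(\log_2n)/r$ bands of at most $r$ generations, one band
ending at the blocks. Let $J$ be an interval at the top of a band, with $N(J)=m$. Let $I$
range over the subintervals of $J$ split in this band, and put $m_I:=m|I|/|J|$. For a vector
$x=(x_I)$ define $\zeta_J(x):=0$, $\zeta_{I_0}:=(\zeta_I+x_I)/\sqrt2$ and
$\zeta_{I_1}:=(\zeta_I-x_I)/\sqrt2$.

For $m$ uniform points in $J$ take $x_I:=(N(I_0)-N(I_1))/\sqrt{m_I}$; then $\zeta_I(x)$ is the
standardized count of $I$. For $|x|\leq3R$, Stirling's formula shows that the logarithm of
the ratio of the multinomial probability to its Gaussian approximation is
$\sum\zeta_{I'}^3/(6\sqrt{m_{I'}})+\mathcal O((1+|x|^4)/m)$, the sum being over the bottom
intervals $I'$ of the band. Since
$(\zeta_{I_0}^3+\zeta_{I_1}^3)/\sqrt{m_I/2}=(\zeta_I^3+3\zeta_Ix_I^2)/\sqrt{m_I}$, this equals
\begin{equation}\label{stirling}
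\sum_I\frac{\zeta_I(x)\,x_I^2}{2\sqrt{m_I}}+\mathcal O\Big(\frac{1+|x|^4}m\Big).
\end{equation}

Add independent variables with density $(1-|s|)^+$ to the cumulative counts at the interior
division points of $J$, and let $\tilde x$ be the resulting value of $x$. The density of the
perturbed counts at a point $s$ is an average of the probabilities of the neighboring
lattice points, with barycenter $s$. In these coordinates, the polynomial formed by
$-|x|^2/2$ and the main term of (\ref{stirling}) has gradient $\mathcal O((1+|x|)/\sqrt m)$
and Hessian $\mathcal O(1/m)$. The first order terms cancel in the average. Hence
(\ref{stirling}) is also the log-density of $\tilde x$ with respect to $\gamma$ on
$\{|x|\leq2R\}$.

Let $\Psi(z)_I:=z_I(1+\zeta_I(z)/(2\sqrt{m_I}))$. On $\mathcal B:=\{|z|\leq R\}$ the map
$\Psi-\mathrm{Id}$ is $o(1)$-Lipschitz, so $\Psi$ is injective there and its image contains
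the ball of radius $0.9R$. Its Jacobian is triangular, with log-determinant
$\mathcal O(|z|^2/m)$ because the $\zeta_I$ of each generation sum to zero. Also,
$(|\Psi(z)|^2-|z|^2)/2$ cancels the main term of (\ref{stirling}) up to
$\mathcal O(|z|^4/m)$. Thus $\Psi^{-1}(\tilde x)$ has log-density $\mathcal O((1+|z|^4)/m)$ on
$\mathcal B$. When $\tilde x\notin\Psi(\mathcal B)$ we let $\Psi^{-1}(\tilde x)$ be a point
outside $\mathcal B$. This has probability at most $n^{-3}$, by Bernstein's inequality in
finitely many directions.

Lemma~\ref{iso}, with $\varepsilon=\mathcal O(R^3/m)$, now couples the counts with the
variables $Z_I$ of the band so that $|\tilde x-\Psi((Z_I))|=\mathcal O(R^3/m)$, except with
probability $2n^{-3}$. We draw the counts from their conditional law given these $Z_I$ in this
coupling.

\emph{Step 2: adding the bands.} Suppose that $|N(J)-Y(J)|\leq2rR^2$. Then
\begin{equation}\label{root}
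\sqrt{m/|J|}=1+\xi_J/(2\sqrt{|J|})+\mathcal O(L/|J|).
\end{equation}
At the division points of $J$, the function $N-Y$ minus its linear interpolation on $J$ is
$\frac12\sum_I(\sqrt{m_I}\,x_I-\sqrt{|I|}\,Z_I)\Lambda_I$. As
$\xi_I=\zeta_I(Z)+\sqrt{|I|/|J|}\,\xi_J$, this differs from
$\frac14\sum_I\xi_IZ_I\Lambda_I$ by at most $1+\mathcal O(L^{3/2}/\sqrt{|J|})$, the term $1$
coming from the smoothing. Each bottom interval $J'$ therefore satisfies
$|N(J')-Y(J')|\leq\frac12|N(J)-Y(J)|+rR^2$, and the assumption propagates. Summing over the
bands, w.h.p.,
$$
|N-Y-V|\leq(\log_2n)/r+\mathcal O(L^{0.95})\leq\delta L/3\quad\text{at all endpoints of cells.}
$$

\emph{Step 3: inside a cell.} Let $N(A)=m$ and $\mu:=m/k$. Take a standard Gaussian
$z\in\mathbb R^k$ and condition it on $|\sum_i\Pi_\mu(z_i)-m|\leq2k$, an event of probability
$\asymp k/\sqrt m$. Adding or deleting at most $2k$ uniformly chosen points turns the
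$\Pi_\mu(z_i)$ into exactly multinomial counts $\nu_i$ with sum $m$.

Write $z_i=\omega_i'+t/\sqrt k$ with $\sum\omega'_i=0$, and suppose $|\omega'|\leq R$. The
function
$$
f(t):=\sum_i\mu q(z_i/\sqrt\mu)-m=\sqrt m\,t+\sum_i\mu\eta(z_i/\sqrt\mu)
$$
is nondecreasing, with $0\leq f(0)\leq|\omega'|^2/4$ and $f'\sim\sqrt m$ on $[-R,R]$. By
(\ref{quantile}), the set of $t$ allowed by the conditioning contains $\{|f|\leq k\}$ and is
contained in $\{|f|\leq3k\}$. So it has length $\asymp k/\sqrt m$, and on it
$|t|\leq C(|\omega'|^2+k)/\sqrt m=\mathcal O(L^{0.45})$. The conditioned $\omega'$ thus has
log-density $\mathcal O(1+|\omega'|^4/m)$ on the ball of radius $R$, and leaves this ball with
probability at most $n^{-3}$.

Since $k^2\leq m$, Lemma~\ref{iso} applies with
$\varepsilon=\mathcal O(R^3/m)=\mathcal O(L^{0.4})$. We obtain a coupling with $\omega_A$ in
which $|\omega'-\omega_A|=\mathcal O(L^{0.4})$ and $|z-\omega_A|=\mathcal O(L^{0.45})$, except
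with probability $2n^{-3}$. By Lemma~\ref{calc} and $\mu/M=1+o(1)$,
$$
\sum_i|\nu_i-\mu q(z_i/\sqrt\mu)|\leq3k,\quad
\sum_i|\mu\eta(z_i/\sqrt\mu)-\eta_i|=o(L),\quad
\sqrt\mu\sum_i|\omega'_i-\omega_i|=o(L).
$$
Hence $\sum_{i\leq j}(\nu_i-\mu)=\sum_ic_i(\sqrt\mu\,\omega_i+\eta_i)+o(L)$. By (\ref{root}),
$\sqrt\mu-\sqrt M=\xi_A/(2\sqrt k)+\mathcal O(\sqrt ML/\ell)$. So at the nodes of $A$, the
function $N-Y$ minus its linear interpolation is $G+o(L)$. Part (d) follows from the same
three estimates, (\ref{multi}) and (\ref{spare}).

We draw the slot counts from their conditional law given $\omega_A$ in this coupling, and
place the points uniformly in the slots. This gives (a) and (b). Since $M\asymp L^{0.9}$,
w.h.p.\ both $N$ and $Y$ oscillate by $o(L)$ on every slot, and (c) follows.
\end{proof}

\subsection{Recentering}\label{s-center}

In each cell put $\chi_i:=\min\{1,(L^{-0.42}|\omega_i|-1)^+\}$, and define
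$$
S_A:=\sum_i\chi_i\eta_i\leq\tfrac14|\omega_A|^2,\qquad G^*:=\sum_ic_i\chi_i\eta_i ,
$$
the latter as in (\ref{G}). On $\{|\omega_A|\leq R\}$ both are $CR$-Lipschitz in $\omega_A$.
For $v\in\ell_1\mathbb Z\cap(0,n)$ let
$$
\sigma(v):=\frac14\Big(\max_{[v-\ell_1,v+\ell_1]}G^*+\min_{[v-\ell_1,v+\ell_1]}G^*\Big).
$$
Put $\sigma(0)=\sigma(n)=0$, interpolate linearly, and set $E:=V+G-\sigma$. This is a function
of $Y$.

\begin{lemma}\label{center}
There is a path $Y^1$ with the law of $Y$ such that, w.h.p., $\|Y^1-Y-\sigma\|\leq L^{-7}$. The
value of $Y^1-Y$ at $t$ depends only on increments of $Y$, and on auxiliary variables attached
to points, within distance $4\ell_1$ of $t$.
\end{lemma}

\begin{proof}
Fix $v$. Let $z:=(2W(v)-W(v-\ell_1)-W(v+\ell_1))/\sqrt{2\ell_1}$, and let $\omega$ collect the
$\omega_A$ for $A\subset[v-\ell_1,v+\ell_1]$. Then $(z,\omega)$ is standard Gaussian and
independent of the orthogonal part of $W$, which we leave unchanged. Truncate $\sigma(v)$ at
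$\pm10L$; w.h.p.\ this has no effect. Adding a tent of height $\sigma(v)$ on
$[v-\ell_1,v+\ell_1]$ replaces $z$ by $y:=z+e(\omega)$, where
$e:=\sigma(v)\sqrt{2/\ell_1}=\mathcal O(L^{-9})$. The pair $(y,\omega)$ has density
$\exp(ye-e^2/2)$ with respect to $\gamma$.

Given $y$ with $|y|\leq R$, the log-density of $\omega$ is $\mathcal O(L^{-8.5})$. By
Lemma~\ref{iso} we can move $\omega$ by $\mathcal O(L^{-8.5})$ so that it becomes conditionally
standard. If $|y|>R$ we redraw it. On $[-R,R]$ the density of $y$ is
$1+\mathcal O(\PP\{\sigma(v)\neq0\})=1+\mathcal O(L^{-30})$, since $\sigma(v)\neq0$ requires some
$|\omega_i|>L^{0.42}$. By Lemma~\ref{iso} again, we make $y$ standard by a move which is
$\mathcal O(L^{-30})$ except with probability $n^{-3}$. The new path has exactly the law of $Y$.

Do this first for all odd multiples $v$ of $\ell_1$, whose intervals do not overlap, and then
for the even ones. The first round changes the heights used in the second by
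$\mathcal O(RL^{-8.5})$.
\end{proof}

A superscript $1$ marks objects computed from $Y^1$. Since $\sigma$ is $\mathcal O(L)$ with
slope $\mathcal O(L/\ell_1)$, passing from $Y$ to $Y^1$ changes each $\xi_I$, $Z_I$ and
$\omega_A$ by $\mathcal O(L^{-7})$. So, w.h.p., $V$, $E$ and the $S_A$ change uniformly by
$o(1)$, and
\begin{equation}\label{afterC}
\|N-Y^1-E^1\|\leq\delta L/2+o(1).
\end{equation}

\subsection{Oscillations of the error}\label{s-osc}

Put $\Delta:=(\frac14-2\delta)L$ and $\theta:=2.4$. A \emph{pair} means two distinct cells
$A,A'$ at distance at most $10\ell_1$. It is \emph{critical} if
$S_A+S_{A'}\geq(\frac12-30\delta)L$. By the chi-square tail in dimension $2k-2$, this has
probability at most $n^{-1+60\delta+o(1)}$. So w.h.p.\ there are at most $n^{61\delta}$ critical
pairs. For a dyadic length $\lambda$, a \emph{$\lambda$-window} is an interval
$[v-\lambda,v+\lambda]$ with $v\in\lambda\mathbb Z\cap(0,n)$. It is \emph{wild} if the
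oscillation of $E$ on it exceeds $2\Delta-2$.

\begin{proposition}\label{osc}
W.h.p., for every dyadic length $\lambda\geq\ell_2$ there are at most $\lambda n^{-\delta}$ wild
$\lambda$-windows, and every wild $\ell_2$-window is within $10\ell_1$ of a critical pair.
Moreover, $\EE\exp(\theta\osc_JV)\leq\ell_2^3$ for every block $J$ and large $n$.
\end{proposition}

\begin{proof}
We work on the event that all $|\xi_I|,|Z_I|,|\omega_A|$ are at most $R$ and that $G^*=0$ within
$3\ell_1$ of $0$ and $n$. It holds w.h.p. Let
$$
b(u):=\min\{0.37-0.28u,\ 0.45-0.44u\},\qquad u\in[0,1].
$$
This function is affine on each half of $[0,1]$.

\emph{Step 1: one cell.} Let $c_i=1-u$ for $uk$ of the indices and $c_i=-u$ for the others. We
claim that
\begin{equation}\label{cell}
\theta\sum_ic_i\Big((1-\chi_i)\eta_i+\frac{\xi_A\omega_i}{2\sqrt k}\Big)+2S_A
\leq\frac12|\omega_A|^2+b(u)\,\xi_A^2+o(L).
\end{equation}
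If $\chi_i<1$, then $\omega_i=o(\sqrt M)$ and $\eta_i=(\frac16+o(1))\omega_i^2$. At most
$20L^{0.16}=o(k)$ indices have $\chi_i>0$. Their terms in $\xi_A$ sum to $o(L)$, and their other
terms are at most $(\frac12+o(1))\omega_i^2$. For the remaining indices use
$$
0.4\,c_i\omega_i^2+\frac{1.2\,c_i\xi_A\omega_i}{\sqrt k}-\frac{\omega_i^2}2
\leq\frac{3.6\,c_i^2\,\xi_A^2}{k(5-4c_i)},\qquad
\sum_{i=1}^k\frac{3.6\,c_i^2}{k(5-4c_i)}=\frac{18u(1-u)}{5+24u+16u^2}.
$$
On $[\frac12,1]$ the last fraction is at most $0.43(1-u)\leq b(u)$. On $[0,\frac12]$ it is at
most $b(u)$ because $1.85-10.52u+17.2u^2-4.48u^3\geq1.85-10.52u+14.96u^2>0$. This proves
(\ref{cell}).

\emph{Step 2: reduction to a quadratic form.} Assign each node to a cell containing it. Let
$x,y$ be nodes with cells $A_x,A_y$ and relative positions $u_x,u_y\in[0,1]$. If $A_x\neq A_y$,
put
$$
\Theta(x,y):=\theta\big(V(y)-V(x)\big)+b(u_y)\,\xi_{A_y}^2+b(1-u_x)\,\xi_{A_x}^2 .
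$$
If $A_x=A_y=A$ and $u:=|u_y-u_x|$, put $\Theta(x,y):=\theta uV(A)+b(u)\xi_A^2$ when $x\leq y$,
and $\Theta(x,y):=-\theta uV(A)+b(1-u)\xi_A^2$ otherwise. In all cases $\Theta$ depends only on
$Z$.

On an interval covering several cells, $\min G^*\leq0\leq\max G^*$, and
$\osc G^*\leq S_A+S_{A'}$ for two distinct cells meeting the interval. On
$[x-2\ell_1,x+2\ell_1]$, or any larger interval, the definition of $\sigma$ gives
$$
\tfrac34\min G^*-\tfrac14\max G^*\leq(G^*-\sigma)(x)\leq\tfrac34\max G^*-\tfrac14\min G^* .
$$
Call $(x,y)$ \emph{far} if $|x-y|>5\ell_1$, and \emph{near} otherwise. In the far case, the
increment of $G^*-\sigma$ from $x$ to $y$ is thus at most $\frac34\sum S_A$, over four distinct
cells within $3\ell_1$ of $x$ or $y$. In the near case, it is at most $S_A+S_{A'}$ for a pair
within $10\ell_1$ of $x$. Call a near couple \emph{exceptional} if there is a critical pair within
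$10\ell_1$ of $x$. By (\ref{cell}), every couple which is not exceptional satisfies
$$
\theta\big(E(y)-E(x)\big)\leq\Theta(x,y)+\frac12\sum_{A\in\mathcal C}|\omega_A|^2
+(0.2-12\delta)L\,\mathbf 1_{\rm near}+o(L),
$$
where $\mathcal C$ is a set of at most six cells, with $n^{o(1)}$ possible values. Now
$\EE[e^{|\omega_A|^2/2};|\omega_A|\leq R]\leq(2R)^k=n^{o(1)}$. So the probability that our event
holds, that $(x,y)$ is not exceptional and that $E(y)-E(x)>2\Delta-2$ is at most
\begin{equation}\label{markov}
n^{-1.2+9.6\delta+(0.2-12\delta)\mathbf 1_{\rm near}+o(1)}\ \EE e^{\Theta(x,y)}.
\end{equation}

\emph{Step 3: integration along a branch.} Let $I'$ be a half of $I$ containing $y$. Let $s$ and
$u$ be the relative positions of $y$ in $I'$ and $I$. We claim that
\begin{equation}\label{branch}
\EE\big[\exp\big(0.6\,\xi_IZ_I\Lambda_I(y)+b(s)\xi_{I'}^2\big)\,\big|\,\xi_I\big]
\leq1.26^{1-s}\,1.031^{s}\,e^{b(u)\xi_I^2}.
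\end{equation}
The left side equals $(1-b(s))^{-1/2}e^{f(s)\xi_I^2}$, where, for the left and the right half
respectively,
$$
f(s)=\frac12\Big(b(s)+\frac{(0.6s+b(s))^2}{1-b(s)}\Big),\qquad
f(s)=\frac12\Big(b(s)+\frac{(0.6(1-s)-b(s))^2}{1-b(s)}\Big),
$$
and $u=s/2$ or $u=(1+s)/2$. For $s$ in each half of $[0,1]$, the functions $f$ and $-\log(1-b)$
are convex and $b(u)$ is affine. So it suffices to check $s=0,\frac12,1$. The values of $f$,
rounded up, are
$$
\begin{array}{c|ccc|ccc}
&\multicolumn{3}{c|}{\text{left half}}&\multicolumn{3}{c}{\text{right half}}\\
s&0&1/2&1&0&1/2&1\\\hline
f(s)&0.294&0.298&0.193&0.227&0.119&0.006\\
b(u)&0.37&0.30&0.23&0.23&0.12&0.01
\end{array}
$$
and we have $1/0.63\leq1.26^2$, $1/0.77\leq1.26\times1.031$ and $1/0.99\leq1.031^2$. This proves
(\ref{branch}). By reflection, the analogous bound holds for $x$, with the opposite sign and with
$1-s$, $1-u$ in place of $s$, $u$.

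Along nested intervals the relative positions satisfy $2s_j=\epsilon_j+s_{j+1}$, where
$\epsilon_j\in\{0,1\}$ records the half chosen. So $\sum s_j$ and $\sum\epsilon_j$ differ by a
bounded amount. Up to a constant, the product of the factors in (\ref{branch}) is therefore
$\prod_j1.26^{1-\epsilon_j}1.031^{\epsilon_j}$. Its sum over all branches of $g$ steps is
$2.291^g\leq2^{1.197g}$.

\emph{Step 4: the junction.} Let $I$ be the smallest dyadic interval containing $A_x\neq A_y$.
Apply (\ref{branch}) from each cell up to the corresponding half of $I$; the two branches involve
independent variables. According to the order of $x$ and $y$, the remaining exponent is
$$
\sum_{i=0,1}\big(\theta s_iV(I_i)+b(s_i)\xi_{I_i}^2\big)\quad\text{or}\quad
\sum_{i=0,1}\big(-\theta s_iV(I_i)+b(1-s_i)\xi_{I_i}^2\big),\qquad s_0,s_1\in[0,1].
$$
We show that its exponential has expectation at most $C$. Replace $b(s)$ by its majorant
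$0.45-0.44s$. By convexity it is then enough to take $s_0,s_1\in\{0,1\}$.

Write $\xi:=\xi_I$, $z:=Z_I$, $\Sigma:=\sum_{J\supsetneq I}Z_J^2$ and
$T:=\sum_{J\supsetneq I}Z_J^2|I|/|J|$. We have $V(I_i)=\frac12V(I)\pm\frac14\xi z$, and induction
on the generation gives $V(I)=\frac14(\xi^2-T)$. The forms to be considered are
$$
\begin{array}{lll}
0.45(\xi^2+z^2),&\ 0.53\xi^2\pm0.16\xi z+0.23z^2-0.3T,&\ 0.61\xi^2+0.01z^2-0.6T,\\[2pt]
0.01(\xi^2+z^2),&\ -0.07\xi^2\pm0.16\xi z+0.23z^2+0.3T,&\ -0.15\xi^2+0.45z^2+0.6T.
\end{array}
$$
Now $\xi=\sum_{J\supsetneq I}\pm\sqrt{|I|/|J|}\,Z_J$. The Cauchy--Schwarz inequality gives
$\xi^2\leq(\Sigma/2+aT)\sum_{j\geq1}(2^{j-1}+a)^{-1}$ for $a\geq0$, whence
$$
\xi^2\leq\Sigma,\qquad\xi^2\leq1.71\,(\Sigma/2+0.3T),\qquad\xi^2\leq1.51\,(\Sigma/2+0.6T).
$$
Also $T\leq\Sigma/2$ and $0.16|\xi z|\leq0.04\xi^2+0.16z^2$. It follows that all these forms are
at most $0.49(\Sigma+z^2)$. Their trace norms are bounded as well, so their exponential moments
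are bounded. The case $A_x=A_y$ leads to the forms in the first and last columns, without $z$.

\emph{Step 5: counting.} Let $\lambda\geq\ell$ and $|x-y|\leq2\lambda$. If $|I|=2^j\lambda$ with
$j\geq0$, both nodes are within $2\lambda$ of the midpoint of $I$, which determines all but a
bounded number of the first $j$ steps of both branches. Such an $I$ contributes at most
$Ck^2\,1.26^{2j}\lambda^{2.394}$ to $\sum\EE e^{\Theta(x,y)}$. A shorter $I$ contributes at most
$Ck^2|I|^{2.394}$. Summing the latter bound over the subintervals of a block proves the last
assertion of the proposition. Since $1.26^2<2$, we also get
$$
\sum_{|x-y|\leq2\lambda}\EE e^{\Theta(x,y)}\leq Ck^2\,n\,\lambda^{1.394}.
$$

By (\ref{markov}), among the couples with $E(y)-E(x)>2\Delta-2$, the expected number of near ones
which are not exceptional is at most $n^{-2.4\delta+o(1)}$. The expected number of far ones with
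$|x-y|\leq2\lambda$ is at most $n^{-0.2+9.6\delta+o(1)}\lambda^{1.394}$. This tends to zero for
$\lambda=\ell_2$, and is at most $\lambda n^{-0.001}$ for $\lambda\leq n^{0.501}$. For larger
$\lambda$ there are at most $\lambda n^{-0.002}$ windows in all. Each couple lies in at most three
$\lambda$-windows, and w.h.p.\ the exceptional couples meet
$\mathcal O(n^{61\delta})=o(\lambda n^{-\delta})$ of them. Markov's inequality, applied to the
$\mathcal O(L)$ values of $\lambda$, completes the proof.
\end{proof}

\subsection{Shifting the Gaussian path}\label{s-shift}

Call a block \emph{special} if it contains a cell of a critical pair of $Y^1$.

\begin{lemma}\label{shift}
There is a function $h$, linear on blocks and vanishing at $0$ and $n$, such that the law of
$Y^2:=Y^1+h$ is within $o(1)$ of that of $Y$ in total variation, and w.h.p.\ the following holds
for all $v\in\ell_2\mathbb Z\cap(0,n)$. If $v$ is an endpoint of a special block, then
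$h(v)=V^1(v)$. If not, and if the $\ell_2$-window at $v$ is not wild for $Y^1$, then
$|E^1-h(v)|\leq\Delta$ on that window.
\end{lemma}

\begin{proof}
We drop the superscript and condition on all components of the path other than $Z$. We may assume
that all $|\omega_A|\leq R$ and that there are at most $n^{61\delta}$ critical pairs; otherwise take
$h=0$. Let $\mathcal K$ be the convex set of $Z$ for which all $|\xi_I|,|Z_I|\leq R$. On
$\mathcal K$ the values of $V$ and $E$ are $\mathcal O(L^2)$ and $L^2$-Lipschitz in $Z$. Composing
with the projection onto $\mathcal K$, we may assume this for all $Z$.

Let $\lambda_j:=2^{-j}n$ decrease from $n$ to $\ell_2$. We define $h_j$, linear between multiples
of $\lambda_j$ and zero at $0$ and $n$, starting from $h_0=0$. For the $\lambda_j$-window at $v$,
let $\bar e:=(\max E+\min E)/2$, the extrema being over the window. Let $h_j(v)$ be the point
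nearest to $h_{j-1}(v)$ in
$$
\big[\min\{\bar e,\max E-\Delta\},\ \max\{\bar e,\min E+\Delta\}\big].
$$
If $\osc E\leq2\Delta$ on the window, this interval is the set of constants within $\Delta$ of $E$
there. Obtain $h$ from the last $h_j$ by resetting its values at the endpoints of special blocks to
those of $V$. By induction, all these values are $\mathcal O(L^2)$ and $L^2$-Lipschitz in $Z$.

The value $h_{j-1}(v)$ is the average of one or two values of $h_{j-1}$ on the previous grid, and
the corresponding windows contain that of $v$. So $h_j(v)=h_{j-1}(v)$ unless one of these windows
has $\osc E>2\Delta$, or $v\in\{\lambda_j,n-\lambda_j\}$.

Let $\mathcal G\subset\mathcal K$ be the set of $Z$ for which the bounds of Proposition~\ref{osc} on
the numbers of wild windows hold. If $\operatorname{dist}(Z,\mathcal G)<L^{-2}$, the same bounds
hold for the windows with $\osc E>2\Delta$. Then $h_j-h_{j-1}$ has at most $C\lambda_jn^{-\delta}$
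nonzero grid values, and so has the final resetting.

Adding to the path a function $f$ which is linear between multiples of $\lambda\geq\ell$ and zero at
the ends shifts $Z$ by a vector of squared norm $\int f'^2\leq4\sum_vf(v)^2/\lambda$, and changes no
other component. The gradient of a Lipschitz function vanishes almost everywhere on its zero set.
Hence, on $\{\operatorname{dist}(Z,\mathcal G)<L^{-2}\}$, the shift of $Z$ induced by $h$ and the
Hilbert--Schmidt norm of its derivative are $\mathcal O(L^3n^{-\delta/2})$. Multiply $h$ by
$(1-L^2\operatorname{dist}(Z,\mathcal G))^+$, which w.h.p.\ equals $1$, and apply Lemma~\ref{TV}
with $\varepsilon=\mathcal O(L^5n^{-\delta/2})$.
\end{proof}

Call a pair \emph{heavy} if $S_A+S_{A'}\geq(\frac12-30\delta)L-1$ for the original path $Y$. This has
probability at most $n^{-1+60\delta+o(1)}$, and w.h.p.\ every critical pair of $Y^1$ is heavy.
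Heaviness is independent of $Z$ and of the other $\omega_{A''}$. By a union bound, using
Proposition~\ref{osc} for $V$, w.h.p.\ every heavy pair $A,A'$ has the following properties.
\begin{enumerate}
\item[(H1)] It is at distance more than $20\ell_1$ from all endpoints of blocks.
\item[(H2)] $|\omega_A|^2+|\omega_{A'}|^2\leq(2+\delta)L$.
\item[(H3)] On its block and the two blocks on either side, $\osc V\leq C\delta L$, all cells have
$\xi_{A''}^2\leq C\delta L$, and all cells other than $A,A'$ have $|\omega_{A''}|^2\leq C\delta L$.
\end{enumerate}
W.h.p.\ the bounds in (H3) also hold, for all cells, on the first two and the last two blocks.

Let $J$ be a block which is not special, and $v$ one of its endpoints. Then $|E^1-h(v)|\leq\Delta$ on
$J$. Indeed, if $v$ is $0$, $n$ or an endpoint of a special block, the preceding bounds give
$|E^1-h(v)|\leq C\delta L$. Otherwise the window at $v$ is not wild, by Proposition~\ref{osc} and
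(H1). As $h$ is linear on $J$, (\ref{afterC}) gives, w.h.p.,
\begin{equation}\label{ordinary}
|N+c-Y^2|\leq(\tfrac14-\delta)L\quad\text{outside the special blocks.}
\end{equation}
Let $\bar V$ be the linear interpolation of $V$ between the endpoints of blocks, and put
$$
\hat Y:=Y^1+\bar V-c.
$$
On a special block with heavy pair $A,A'$ we have $\hat Y=Y^2-c+o(1)$. There,
$|\sigma|\leq(\frac18+C\delta)L$ by (H2) and (H3). Hence
\begin{equation}\label{seventh}
|N-\hat Y|\leq L/7\quad\text{on that block, outside the interiors of $A$ and $A'$.}
\end{equation}

\subsection{Proof of Proposition \ref{key}}\label{s-resample}

The cells of a pair, together with their immediate neighbors, form one or two intervals $\tau$. For
each of them put
$$
\Delta_\tau:=\max\Big\{(\tfrac14-\delta)L,\ \max_{j\in\mathbb Z}\ \max_{s\leq t\text{ in }\tau}
\min\{\hat Y(s)-j,\ j+1-\hat Y(t)\}\Big\}.
$$
A \emph{refill} replaces the points of $N$ in each $\tau$ by the same number of independent uniform
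points of $\tau$. It is \emph{successful} if afterwards $|N-\hat Y|\leq\Delta_\tau$ on each $\tau$.

\begin{lemma}\label{tube}
W.h.p., for every critical pair $A,A'$ of $Y^1$:
\begin{enumerate}
\item[(R1)] the product of the multinomial probabilities of the slot counts in $A$ and $A'$ is at
least $n^{-0.7}$;
\item[(R2)] a refill is successful with conditional probability at least $n^{-0.7}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Heaviness, (H2) and Proposition~\ref{first}(d) give (R1). For (R2) we exhibit slot counts which
ensure success and are not too unlikely. Put $\kappa:=\sqrt\delta$ and $\rho:=\sqrt\kappa$.

Let $y_i$ be the increments of $\hat Y$ on the slots concerned. The function $\hat Y-Y$ oscillates by
$o(1)$ on $\tau$. By (H3), the vector $((y_i-M)/\sqrt M)_i$ is therefore within $C\kappa\sqrt L$ of
$(\omega_A,\omega_{A'})$ extended by zeros. Heaviness, (H2), (\ref{spare}) and $(1+y)^-\leq y^2/4$
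give
\begin{equation}\label{cost}
\sum_iMH(y_i^+/M)\leq(0.6+C\kappa)L,\qquad\sum_iy_i^-\leq(\tfrac12+C\kappa)L,
\end{equation}
the sums being over both intervals if there are two.

Fix one $\tau$, with nodes $t_0<\dots<t_m$, and set $P_i:=\sum_{j\leq i}y_j^+$ and $D:=\sum_jy_j^-$.
The first and last cells of $\tau$ are different from $A$ and $A'$. On each of these two,
$\sum y_j^-\leq C\kappa L$ and $\sum y_j^+\geq\ell/2\gg L/\rho$.

\emph{The constraints.} With $t_{-1}:=t_0$ and $t_{m+1}:=t_m$, define nondecreasing integer sequences
$$
\underline x_i:=\Big\lceil\max_{[t_0,t_{i+1}]}\hat Y-\Delta_\tau\Big\rceil,\qquad
\overline x_i:=\Big\lfloor\min_{[t_{i-1},t_m]}\hat Y+\Delta_\tau\Big\rfloor .
$$
We have $\lceil\hat Y(s)-\Delta_\tau\rceil\leq\lfloor\hat Y(t)+\Delta_\tau\rfloor$ when $s\leq t$, by
the definition of $\Delta_\tau$. The same holds when $|s-t|\leq2M$, because then
$\hat Y(s)-\hat Y(t)=o(L)$. So $\underline x_i\leq\overline x_i$. A refill with
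$\underline x_i\leq N(t_i)\leq\overline x_i$ for all $i$ satisfies $|N-\hat Y|\leq\Delta_\tau$ on
$\tau$.

\emph{A path which almost satisfies them.} Let $\psi(x):=(1-\rho|x|/L)^+$ and
$g_i:=\hat Y(t_i)+e_i$, where
$$
e_i:=e'\psi(P_i)+e''\psi(P_m-P_i)+\frac12\sum_{j\leq i}y_j^-\psi(P_i-P_j)
-\frac12\sum_{j>i}y_j^-\psi(P_i-P_j).
$$
Choose $e',e''$ so that $g_0=N(t_0)$ and $g_m=N(t_m)$. Where $\psi(P_i)$ or $\psi(P_m-P_i)$ is
nonzero, only the first or the last cell contributes to the sums. By (\ref{seventh}), $|e'|$, $|e''|$
and these $|e_i|$ are at most $L/6$. Elsewhere $|e_i|\leq D/2\leq\Delta_\tau+C\kappa L$.

If $y_i\leq0$, then $g_i=g_{i-1}$. If $y_i>0$, then $|e_i-e_{i-1}|\leq\rho y_i$, and the sum of
$|e_i-e_{i-1}|$ over such $i$ is at most $|e'|+|e''|+D\leq L$. So $g$ is nondecreasing, its increments
are within a factor $1\pm\rho$ of those of $P$, and
\begin{equation}\label{hell}
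\sum_i\Big(\sqrt{g_i-g_{i-1}}-\sqrt{y_i^+}\Big)^2\leq\rho L .
\end{equation}

\emph{Correcting the path.} Let $x_i$ be the median of $\underline x_i,g_i,\overline x_i$; this
sequence is nondecreasing. Let $\mathcal I:=\{i:|e_i|>\Delta_\tau-\kappa L\}$. If $i\in\mathcal I$,
then $\min(P_i,P_m-P_i)\geq L/\rho$, $D\geq L/4$, and by (\ref{cost})
$$
\sum_jy_j^-\big(1-\psi(P_i-P_j)\big)\leq C\kappa L .
$$
Since $1-\psi(x-x')$ is a metric, any two indices $i,i'\in\mathcal I$ satisfy
$1-\psi(P_i-P_{i'})\leq C\kappa$, that is, $|P_i-P_{i'}|\leq C\rho L$.

If $g_i>\overline x_i$, take $j\geq i$ with $\overline x_i=\hat Y(t_j)+\Delta_\tau+o(L)$. Then
$e_j=\Delta_\tau+(g_j-g_i)+(g_i-\overline x_i)+o(L)$. So $j\in\mathcal I$, and both $g_j-g_i$ and
$g_i-x_i$ are at most $C\kappa L$. The case $g_i<\underline x_i$ is symmetric. Thus
$|x-g|\leq C\kappa L$, and $x=g$ outside an interval of indices which avoids $0$ and $m$ and on which
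$g$ increases by at most $C\rho L$. By monotonicity, $x-g$ has total variation at most $C\rho L$.

The counts $\nu_i:=\lfloor x_i\rfloor-\lfloor x_{i-1}\rfloor$ have the right sum and satisfy the
constraints. By (\ref{hell}) and $m=o(L)$,
$$
\sum_i\Big(\sqrt{\nu_i}-\sqrt{y_i^+}\Big)^2\leq C\rho L .
$$

\emph{The probability of these counts.} Let $w_i$ be the sum of the oscillations of $W$ on the slots
$i-1,i,i+1$. The square of the oscillation of a Wiener process on $[0,1]$ has an exponential moment,
so w.h.p.\ $\sum_iw_i^2\leq CML$ for all possible $\tau$. The increment of a median is at most the
largest of the three increments, so $\nu_i$ and $y_i^+$ are at most $3M+2w_i$. If $w_i>M$, then
$(\nu_i-M)^2\leq25w_i^2$. If $w_i\leq M$, then
$(\nu_i-y_i^+)^2\leq20M(\sqrt{\nu_i}-\sqrt{\smash[b]{y_i^+}})^2$. As $\sum(y_i^+-M)^2\leq CML$, we get
$\sum(\nu_i-M)^2\leq CML$.

By (\ref{Hlip}), the Cauchy--Schwarz inequality and (\ref{cost}),
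$\sum_iMH(\nu_i/M)\leq(0.6+C\sqrt\rho)L$, the sum again being over both intervals. For small $\delta$,
(\ref{multi}) now gives (R2).
\end{proof}

We modify $N$ in each block $J$ as follows. Among the pairs in $J$ which satisfy (H1), are heavy and
are critical for $Y^1$, take the first in some fixed order. If there is one and it satisfies (R1) and
(R2), perform a refill conditioned to be successful. Otherwise do nothing. Call the result $N'$.

W.h.p.\ exactly the special blocks are modified. Moreover, w.h.p.\ $\hat Y(t)-t=o(n^{2/3})$ uniformly,
so a level $j$ at which $\Delta_\tau$ is attained is within $o(n^{2/3})$ of $\tau$. By
(\ref{ordinary}) and (\ref{seventh}), the couple $(N',Y^2)$ satisfies the inequality of
Proposition~\ref{key} w.h.p.

It remains to compare the laws of $N'$ and $N$. Condition on $\mathcal F$. The modification does not
use $h$, and $\bar V$ is $\mathcal F$-measurable. By (H1) and Lemma~\ref{center}, the modification of
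$J$ therefore depends only on variables attached to $J$. So the blocks of $N'$ are conditionally
independent. Let $Q_J$ be the conditional law of $N$ on $J$. The law of $N'$ on $J$ has density
$1-f_J+f'_J$ with respect to $Q_J$, where $f_J$ and $f'_J$ are the densities of the laws of $N$ and of
$N'$ restricted to the event that $J$ is modified.

Fix a pair $A,A'$ in $J$. By Proposition~\ref{first}(a), its heaviness is independent of the cell
counts and of the points outside $A\cup A'$. Conditioning further on slot counts which satisfy (R1)
multiplies its probability by at most $n^{0.7}$, and the positions within the slots carry no further
information. So this pair contributes at most $n^{0.7}n^{-1+60\delta+o(1)}$ to $f_J$. By (R2), the
conditioned refill has density at most $n^{0.7}$ with respect to the plain refill, which is the
conditional law under $Q_J$ given the values of $N$ outside the interiors of the intervals $\tau$. By
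the same independence, the pair contributes at most the same amount to $f'_J$.

A block contains $n^{200\delta+o(1)}$ pairs. Hence $f_J,f'_J\leq n^{-1/4}$, while
$\int f_J\,dQ_J=\int f'_J\,dQ_J\leq\ell_2\,n^{-1+60\delta+o(1)}$. The chi-square divergence between
the conditional laws of $N'$ and $N$ is thus
$$
\prod_J\Big(1+\int(f'_J-f_J)^2dQ_J\Big)-1\leq\exp\big(n^{-1/4+61\delta}\big)-1\longrightarrow0 .
$$
By this and Lemma~\ref{shift}, maximal couplings provide two processes with exactly the laws of $N$
and $Y$ which coincide w.h.p.\ with $N'$ and $Y^2$. This proves Proposition~\ref{key}.\hfill$\Box$

\subsection{Proof of Theorem \ref{main}}

\emph{Part (iii).} We prove it with any fixed translate of $\mathbb Z$ in place of $p/2+\mathbb Z$.
The reversal $Y\mapsto n-Y(n-\cdot)$ preserves the law of $Y$ and exchanges $\Gamma_j$ and
$\Gamma_{n-1-j}$. So we need the probability that $\Gamma_j\leq x_j$ for all levels $j\in[-1,n-1]$ in
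a translate of $\mathbb Z$, where
$$
x_j:=\tfrac14(a_{n,p}+x)\big(1-(j+1)/n\big)^{-p}.
$$
Fix a small $\varepsilon>0$ and let $\mathcal E$ be this event restricted to the levels
$j\leq(1-\varepsilon)n$.

First let $W$ be a Wiener process on $[0,\infty)$ instead of a bridge. Let $T_j$ be the hitting time
of $j+x_j$ by $Y$. Almost surely, $\Gamma_j>x_j$ if and only if $Y$ goes below $j+1-x_j$ after $T_j$.
Both $j+x_j$ and $j+1-x_j$ increase by $1+o(1)$ at each step. So, up to an event of probability $o(1)$
concerning the last level, $\mathcal E$ says that $Y$ stays above $j+1-x_j$ on $[T_j,T_{j+1}]$ for
every $j$. These events are independent. Since $e^{-2Y}$ is a martingale, they fail with probabilities
$$
\pi_j=\frac{e^{-2(j+x_j)}-e^{-2(j+1+x_{j+1})}}{e^{-2(j+1-x_j)}-e^{-2(j+1+x_{j+1})}}
=(1+o(1))(e^2-1)\,e^{-4x_j},
$$
uniformly in $j$. For $p=0$, $\sum\pi_j\to(1-\varepsilon)e^{-x}$. For $p\geq1$, Laplace's method gives
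$\sum e^{-4x_j}\sim ne^{-a_{n,p}-x}/(p\log n)$, so $\sum\pi_j\to e^{-x}$.

Let $t_*:=(1-\varepsilon/2)n$ and let $T$ be the hitting time of the level $t_*$. Each $T_{j+1}-T_j$
exceeds $L^2$ with probability $o(\pi_j)$. Factorizing over the independent pieces of the path, we
get for every fixed $s\in\mathbb R$
$$
\EE\big[e^{isT/\sqrt n};\mathcal E\big]=\EE\big[e^{isT/\sqrt n}\big]\exp\Big(-\sum\pi_j\Big)+o(1).
$$
As $W(t_*)=t_*-T+o_\PP(\sqrt n)$, the event $\mathcal E$ is asymptotically independent of
$W(t_*)/\sqrt n$. For both the Wiener process and the bridge, $\mathcal E$ is determined w.h.p.\ by the
path on $[0,t_*]$. On this interval the density of the bridge is a fixed bounded continuous function
of $W(t_*)/\sqrt n$. So $\PP(\mathcal E)$ has the same limit for the bridge.

Consider now the levels $j>(1-\varepsilon)n$. For $p=0$, reversal and the bounded density of the bridge
on $[0,n/2]$ show that they contribute a probability $\mathcal O(\varepsilon)+o(1)$. Letting
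$\varepsilon\to0$ proves (iii) for $p=0$. The levels outside $[0,n]$ have
$\Gamma_j\leq1+\max(-\min Y,\max Y-n)=\mathcal O_\PP(1)$. Hence
\begin{equation}\label{maxG}
\max_{j\in c+\mathbb Z}\Gamma_j=L/4+\mathcal O_\PP(1)\quad\text{for every fixed }c.
\end{equation}
For $p\geq1$ the levels $j>(1-\varepsilon)n$ have $x_j\geq L$ and are negligible by (\ref{maxG}). This
proves (iii).

\emph{An expansion.} For $p\geq1$ we have
$\prod_{i=0}^p(m+i)=(m+p/2)^{p+1}+\mathcal O((m+1)^{p-1})$. So (\ref{explicit}) and Taylor's formula
give, with $u=t/n$,
\begin{equation}\label{expand}
p!\sqrt n\big(\beta_n^{(p)}(u)-\mathbb B_n^{(p)}(u)\big)=u^p\big(N(t)+p/2-Y(t)\big)+r_n(t),
\end{equation}
where $r_n=0$ if $p=0$, and otherwise
\begin{equation}\label{rem}
r_n(t)=\mathcal O\Big(n^{-p}(1+t+N(t))^{p-1}\big(1+(N(t)-t)^2\big)\Big)
=\mathcal O\big(\beta_n(u)^2+1/n\big).
\end{equation}
Thus $\|r_n\|=\mathcal O_\PP(1)$. By Donsker's theorem, $r_n=o_\PP(1)$ uniformly for $u$ in any
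neighborhood of $1$ which shrinks to that point.

\emph{Part (i).} Let $j$ attain $\Mn$, and let $s\leq t$ attain $\Gamma_j$. W.h.p.\ $\Gamma_j>0$, so
$Y(s)>j$ and $Y(t)<j+1$. Since $\|W\|=\mathcal O_\PP(\sqrt n)$, both $s$ and $t$ are
$j+\mathcal O_\PP(\sqrt n)$. The function $N+p/2$ is nondecreasing with values in $j+\mathbb Z$. So it
is at most $j$ at $s$, or at least $j+1$ at $t$. At one of these two times, therefore,
$|N+p/2-Y|\geq\Gamma_j$. If $p\geq1$, (iii) and (\ref{maxG}) force $j/n\to1$ in probability, so that
$r_n=o_\PP(1)$ at this time. Now (\ref{expand}) gives (i).

\emph{Part (ii).} Use the coupling of Proposition~\ref{key} with $c=p/2$. If $|j-t|\leq n^{2/3}$, then
$u^p-(j/n)^p=\mathcal O(n^{-1/3})$. By (iii) and (\ref{maxG}),
\begin{equation}\label{weighted}
\sup_tu^p|N(t)+p/2-Y(t)|\leq\Mn+o_\PP(1),\qquad\|N-Y\|\leq L/4+\mathcal O_\PP(1).
\end{equation}
This settles the case $p=0$ and, for $p\geq1$, the range $u\geq1-L^{-1/2}$. For $p\geq1$ and smaller
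$u$, the modulus of (\ref{expand}) is at most $(L-\sqrt L)/4+\mathcal O_\PP(1)$, which w.h.p.\ is less
than $\Mn$. Together with (i), this proves (ii).\hfill$\Box$

\subsection{Proof of Theorem \ref{tail}}

Build a stationary Markov chain $\dots,Y_0,N_0,Y_1,N_1,\dots$ in which each $(N_i,Y_i)$ follows the
coupling of Theorem~\ref{main}(ii) and each $(N_i,Y_{i+1})$ follows that of Theorem~\ref{KMT}. Choose
independently a uniform residue class modulo $K$. Mark the index $i$ if it belongs to this class or if
$\|N_i-Y_i\|>L$. Let $\varphi(i):=i$ if $i$ is unmarked, and let $\varphi(i)$ be the next marked index
otherwise. Then $\varphi$ is a bijection of $\mathbb Z$. By stationarity, for bounded measurable $f$,
$$
\EE f(Y_{\varphi(0)})=\sum_j\EE[f(Y_j);\varphi(0)=j]=\sum_j\EE[f(Y_0);\varphi(-j)=0]=\EE f(Y_0).
$$
So $(N_0,Y_{\varphi(0)})$ is a coupling. By (\ref{weighted}) it equals $(N_0,Y_0)$ with probability at
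least $1-1/K-o(1)$, which gives the first assertion.

We have $\varphi(0)\leq K$, and the indices strictly between $0$ and $\varphi(0)$ are unmarked. Hence
$$
\|N_0-Y_{\varphi(0)}\|\leq KL+\sum_{i=0}^{K-1}\|N_i-Y_{i+1}\| .
$$
By Theorem~\ref{KMT}, this exceeds $13KL+x$ with probability at most $2Ke^{-x/(6K)}$. The second
assertion follows from (\ref{expand}), (\ref{rem}) and the inequality
$\PP\{\|\beta_n\|^2>x\}\leq Ce^{-2x}$ of \cite{DKW}.\hfill$\Box$

\subsection{Proof of Corollary \ref{local}}

By (\ref{expand}) and the first bound in (\ref{rem}), the quantity to be estimated on $[0,d/n]$ is
$$
(d/n)^p\Big(\sup_{v\in[0,1]}v^p|N(dv)-Y(dv)|+\mathcal O_\PP(1)\Big).
$$
Write $W(dv)=vW(d)+\sqrt d\,\mathbb B'(v)$, where $\mathbb B'$ is a Brownian bridge independent of
$W(d)$.

For the lower bound, take $j,s,t$ and $\Gamma_j$ as in the proof of Theorem~\ref{main}(i), for the bridge
$\mathbb B'$ and the sample size $d$. Since $(t-s)W(d)/d=\mathcal O_\PP(1)$, we have
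$Y(s)-Y(t)\geq2\Gamma_j-\mathcal O_\PP(1)$. As $N$ is nondecreasing,
$|N-Y|\geq\Gamma_j-\mathcal O_\PP(1)$ at $s$ or at $t$. Theorem~\ref{main}(iii) gives the claim.

For the upper bound, couple $m:=N(d)$ and $W(d)$ by their quantiles. By the Berry--Esseen theorem,
$m-d-W(d)=\mathcal O_\PP(1)$. Given these variables, couple the rescaled points of $[0,d]$, whose
empirical process we denote by $\beta'_m$, with $\mathbb B'$ as in (\ref{weighted}). Complete both
processes on $[d,n]$ by their conditional laws. Then
$$
N(dv)-Y(dv)=v\big(m-d-W(d)\big)+(\sqrt m-\sqrt d)\,\mathbb B'(v)
+\sqrt m\big(\beta'_m(v)-\mathbb B'(v)\big).
$$
The first two terms are uniformly $\mathcal O_\PP(1)$, and $a_{m,p}=a_{d,p}+o_\PP(1)$. So
(\ref{weighted}) gives the claim.

On $[1-d/n,1]$ with $d\leq n/\log n$ we have $u^p=1+\mathcal O(1/\log n)$. By (\ref{expand}), the
assertion follows from the case $p=0$ by time reversal.\hfill$\Box$

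\begin{thebibliography}{99}

\bibitem{ABL} S. Alvarez-Andrade, S. Bouzebda and A. Lachal (2016). Strong approximations for the
$p$-fold integrated empirical process with applications to statistical tests. arXiv:1611.04513.

\bibitem{Borell} C. Borell (1975). The Brunn--Minkowski inequality in Gauss space.
\emph{Invent. Math.} \textbf{30}, 207--216.

\bibitem{BM} J. Bretagnolle and P. Massart (1989). Hungarian constructions from the nonasymptotic
viewpoint. \emph{Ann. Probab.} \textbf{17}, 239--256.

\bibitem{Carter} A. V. Carter (2002). Deficiency distance between multinomial and multivariate normal
experiments. \emph{Ann. Statist.} \textbf{30}, 708--730.

\bibitem{Castelle} N. Castelle (2009). Improvement of two Hungarian bivariate theorems.
arXiv:0906.3952.

\bibitem{CR} M. Cs\"org\H o and P. R\'ev\'esz (1981). \emph{Strong Approximations in Probability and
Statistics}. Academic Press, New York.

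\bibitem{DKW} A. Dvoretzky, J. Kiefer and J. Wolfowitz (1956). Asymptotic minimax character of the
sample distribution function and of the classical multinomial estimator.
\emph{Ann. Math. Statist.} \textbf{27}, 642--669.

\bibitem{HN} N. Henze and Ya. Yu. Nikitin (2000). A new approach to goodness-of-fit testing based on
the integrated empirical process. \emph{J. Nonparametr. Statist.} \textbf{12}, 391--416.

\bibitem{Ingster} Yu. I. Ingster (1997). Some problems of hypothesis testing leading to infinitely
divisible distributions. \emph{Math. Methods Statist.} \textbf{6}, 47--69.

\bibitem{KMP} K. A. Khudiakova, J. Maas and F. Pedrotti (2024). $L^\infty$-optimal transport of
anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model.
arXiv:2402.04151.

\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady (1975). An approximation of partial sums of
independent RV's and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{32}, 111--131.

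\bibitem{MvZ} D. M. Mason and W. R. van Zwet (1987). A refinement of the KMT inequality for the
uniform empirical process. \emph{Ann. Probab.} \textbf{15}, 871--884.

\bibitem{PB} \emph{The Positivity Barrier in Empirical-to-Gaussian Approximation} (2026). Preprint,
arXiv:2612.19842.

\bibitem{Ramer} R. Ramer (1974). On nonlinear transformations of Gaussian measures.
\emph{J. Funct. Anal.} \textbf{15}, 166--187.

\bibitem{Strassen} V. Strassen (1965). The existence of probability measures with given marginals.
\emph{Ann. Math. Statist.} \textbf{36}, 423--439.

\bibitem{ZS} A. M. Zubkov and A. A. Serov (2013). A complete proof of universal inequalities for the
distribution function of the binomial law. \emph{Theory Probab. Appl.} \textbf{57}, 539--544;
arXiv:1207.3838.

\end{thebibliography}

\end{document}
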